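# Optimal Distance-Dependent Stability Bounds for Spectral Graph Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral graph filters are often applied to graphs whose edges are noisy or open to attack. Existing interpretable bounds say that a filter is stable when the edited edges join nodes of high degree and are spread over the graph, but they detect only whether edits meet at or next to a common node. In this paper we determine what the distance between edits contributes. For every continuous filter we find, up to a universal constant, the largest output change caused by edits with endpoint degrees at least $d$ and mutual distances at least $2R$. It is the modulus of continuity of the filter at $1/d$, plus its largest operator modulus of continuity on a spectral window of angular width $\pi/R$. For Lipschitz filters we also obtain the optimal bound for every prescribed growth of the number of edits with distance. None of the bounds depends on the size of the graph.

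## I. Introduction

Signals on sensor, social and biological networks are commonly processed with spectral graph filters [2], which also form the linear layers of many graph neural networks [3]. The graph is rarely known exactly, so it matters which changes to its edges a filter can tolerate.

Kenlay, Thanou and Dong [1] proposed answering this question in structural terms. They identified two sufficient conditions for stability: the edited edges should have endpoints of high degree, and the edits should be spread out. Their bound is a maximum over nodes of a quantity determined by one node and its neighbours. It therefore gives the same guarantee whether the edits are five hops apart or five thousand. It also requires a linearly stable filter, and it comes with no matching lower bound. This leaves open whether distant edits can reinforce one another, and how far apart they must be before they cannot.

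In this work we answer both questions for every continuous filter $g$. Let $S_g(d,R)$ be the largest change of the filter, in operator norm, caused by edits with endpoint degrees at least $d$ and mutual distances at least $2R$. We prove that

$$
S_g(d,R)\asymp \omega_g(1/d)+\sup_I\Omega_{g,I}(1/d), \tag{1}
$$

with universal constants. Here $\omega_g$ is the modulus of continuity, and $\Omega_{g,I}$ is its analogue for matrices with spectrum in $I$. The interval $I$ ranges over the images of arcs of length $\pi/R$ under $\theta\mapsto1-\cos\theta$. The first term is the effect of a single edit. The second says that edits at distance $R$ can cooperate only within a narrow band of frequencies, and that within such a band they can do as much damage as an arbitrary matrix perturbation.

We make two contributions. The first is (1), whose upper half we prove for arbitrary perturbations (Theorems 1 and 3). The second concerns 1-Lipschitz filters and disjoint edits. If every ball of radius $R$ contains at most $n_R$ endpoints, the worst change has order

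$$
\frac1d\Big(1+\min_{R\ge1}\Big\{\log n_R+\log_+\frac dR\Big\}\Big),
$$

even on nearly regular graphs (Theorems 2 and 4). In particular, for this class the distance at which edits stop cooperating is of the order of their endpoint degree.

## II. Related work

### A. Stability of graph filters

Levie et al. [4] and Gama et al. [5] bound the change of a filter by the size of a matrix perturbation. Kenlay et al. observed numerically that the locality of edits matters [6]. They then proved structural bounds for rewiring [7] and for general edits [1], the work closest to ours.

Nguyen et al. [8] treat low-pass filters under rewiring that preserves communities. Zhang et al. [9] compute the expected change of the adjacency and Laplacian filters, in which edits interact when they share a node. Signed graphs are considered in [10]. To our knowledge, no earlier work determines the dependence on the graph distance between edits.

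### B. Functions of perturbed matrices

Operator moduli of continuity were studied systematically by Aleksandrov and Peller [11], [12], following Farforovskaya and Kato. We use their dyadic method, an inequality of Peller [13], and Schatten-norm estimates [14], [15]. These results involve no graph geometry. The lower bound for Lipschitz functions in [12] has the square root of a logarithm and does not control the number or position of edits, so we prove the bound we need directly.

Several other ideas are borrowed. Deriving locality from polynomial approximation goes back at least to [17]. Our periodic graphs resemble coupled-resonator waveguides [18] and decorated graphs [19]. Lemma 6 uses Krivine's rounding [20]. The use of Riesz products in Theorem 4 follows [21], [22].

## III. Preliminaries and problem formulation

Let $\mathcal G$ and $\mathcal G_p$ be finite, simple, unweighted graphs on the same nodes, neither having an isolated node. They need not be connected. Their normalised Laplacians are $L$ and $L_p$, and $E=L_p-L$. A filter is a continuous function $g:[0,2]\to\mathbb R$, extended to $\mathbb R$ by constants. We write $\|\cdot\|$ for the operator norm, so $\|g(L)-g(L_p)\|$ is the largest relative output change over all signals.

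Let $d_u$ be the degree of $u$ in $\mathcal G$, and let $\Delta_u^+$ and $\Delta_u^-$ count the edges added and deleted at $u$. Put $s_u=(\Delta_u^++\Delta_u^-)/d_u$, and call $u$ *touched* if $s_u>0$. Distances are measured in $\mathcal G\cup\mathcal G_p$. For an integer $R\ge1$, let $B_R(w)$ be the set of nodes at distance less than $R$ from $w$. We define

$$
\rho_R=\max_w\sum_{u\in B_R(w)}s_u,\qquad n_R=\max_w\#\{u\in B_R(w):s_u>0\}.
$$

The *load* $\rho_R$ is small when the endpoints have high degree and no ball of radius $R$ contains many edits.

A perturbation is *$(d,R)$-separated* if all touched nodes have $d_u\ge d$ and distinct edited edges are at distance at least $2R$. In that case $\rho_R\le2/d$. For $d\ge2$, the quantity $S_g(d,R)$ is the supremum of $\|g(L)-g(L_p)\|$ over all graphs and all such perturbations.

Our goal is to bound the filter change in terms of $\rho_R$ and $n_R$ (Section V), and to show that the bounds cannot be improved (Section VI). The letters $c$ and $C$ denote positive universal constants, $\asymp$ means equality up to such constants, and $\log_+=\max(\log,0)$.

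## IV. Stability within a spectral window

Write $\lambda=1-\cos\theta$ with $\theta\in[0,\pi]$. An *$R$-window* is the image of a closed subinterval of $[0,\pi]$ of length $\pi/R$. Its length is comparable to

$$
w_R(\lambda)=\frac{\sin\theta}{R}+\frac1{R^2}
$$

at each of its points.

**Definition 1.** Let $\omega_g(\varepsilon)=\sup_{|x-y|\le\varepsilon}|g(x)-g(y)|$. For a closed interval $I$, let $\Omega_{g,I}(\varepsilon)$ be the supremum of $\|g(A)-g(B)\|$ over Hermitian matrices with spectra in $I$ and $\|A-B\|\le\varepsilon$. The *window modulus* of $g$ is

$$
W_g(\varepsilon,R)=\omega_g(\varepsilon)+\sup_{R\text{-windows }I}\Omega_{g,I}(\varepsilon).
$$

The window modulus is subadditive in $\varepsilon$ and nonincreasing in $R$. Table I gives examples. The first two rows follow from the resolvent identity and telescoping, together with the value of $\omega_g$. The third follows from fact (F3) in the Appendix. The fourth follows from (F3) and Theorems 1 and 4.

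**Table I.** The order of $W_g(1/d,R)$, and hence of $S_g(d,R)$.

| Filter | Functional form | Order |
|---|---|---|
| Low-pass | $(1+\alpha\lambda)^{-1}$ | $\min(1,\alpha/d)$ |
| Monomial | $(1-\lambda)^K$ | $\min(1,K/d)$ |
| Piecewise linear | $\lvert\lambda-1\rvert$ | $d^{-1}\log(2+\log_+(d/R))$ |
| Worst 1-Lipschitz filter | | $d^{-1}(1+\log_+(d/R))$ |

For a continuously differentiable $h$, let $h^{[1]}(x,y)=(h(x)-h(y))/(x-y)$, with $h'(x)$ on the diagonal. In an eigenbasis of a Hermitian matrix $A$, the derivative of $h(A)$ in the direction $X$ is

$$
\partial h(A)[X]=\big(h^{[1]}(\lambda_j,\lambda_k)X_{jk}\big)_{jk}.
$$

We use this formula for all complex $X$. The map increases the Frobenius norm by a factor of at most $\|h'\|_\infty$. Let $\|h\|_I$ be the supremum of $\|\partial h(A)[X]\|$ over $\|X\|\le1$ and $A$ with spectrum in $I$. Let $\|h\|_{(R)}$ be the supremum of $\|h\|_I$ over $R$-windows. Note that $|h'|\le\|h\|_{(R)}$ on $[0,2]$.

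Every filter can be linearised at a cost of order $\omega_g(\varepsilon)$.

**Proposition 1.** For every filter $g$ and every $\varepsilon>0$ there is a smooth $h$ with $\|g-h\|_\infty+\varepsilon\|h'\|_\infty\le C\omega_g(\varepsilon)$ and the following properties. For Hermitian $A,X$ with $\|X\|\le5\varepsilon$,

$$
\|g(A+X)-g(A)-\partial h(A)[X]\|\le C\omega_g(\varepsilon). \tag{2}
$$

For every $R$,

$$
W_g(\varepsilon,R)\asymp\omega_g(\varepsilon)+\varepsilon\|h\|_{(R)}. \tag{3}
$$

Proofs not given in the main text are in the Appendix.

## V. Distance-dependent bound on filter output change

We split the smoothed filter into a polynomial of degree $R$ and a remainder. The polynomial is local in the graph, and the remainder is controlled locally in the spectrum.

### A. Bounding the polynomial part

**Lemma 1.** Suppose $\rho_1\le1/2$. Every polynomial $p$ of degree at most $R$ satisfies

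$$
\|\partial p(L)[E]\|\le5\rho_R\max_{[0,2]}|p'|.
$$

In particular, $\|E\|\le5\rho_1$.

### B. Bounding the remainder

**Lemma 2.** Let $A$ be Hermitian with spectrum in $[0,2]$. Suppose that $\|f\|_{(R)}\le M$, and that $|f|\le Mw_R$ on the spectrum of $A$. Then $\|\partial f(A)[X]\|\le CM\|X\|$.

**Lemma 3.** For every smooth $h$ there is a polynomial $p$ of degree at most $R$ such that

$$
\max_{[0,2]}|p'|\le C\max_{[0,2]}|h'|,\qquad \|h-p\|_{[0,2]}\le C\|h\|_{(R)}.
$$

Moreover, $\|h\|_{[0,2]}\le C\log(2R)\,\|h\|_{(R)}$.

### C. Bounding filter output change

**Theorem 1.** For every filter, every pair of graphs and every $R\ge1$,

$$
\|g(L)-g(L_p)\|\le C\,W_g(\rho_R,R).
$$

*Proof.* If $\rho_R>1/2$, the left side is at most $2\omega_g(1)\le4\omega_g(\rho_R)$. Otherwise take $h$ from Proposition 1 with $\varepsilon=\rho_R$, and take $p$ from Lemma 3. Lemma 1 gives

$$
\|\partial h(L)[E]\|\le\|\partial p(L)[E]\|+\|h-p\|_{[0,2]}\|E\|\le C\varepsilon\|h\|_{(R)}.
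$$

Now apply (2) and (3). ∎

The load adds up all the edits in a ball. For Lipschitz filters, their number need only be paid for logarithmically.

**Theorem 2.** If $g$ is 1-Lipschitz and $0<\rho_1\le\varepsilon$, then

$$
\|g(L)-g(L_p)\|\le C\varepsilon\Big(1+\min_{R\ge1}\Big\{\log n_R+\log_+\frac1{R\varepsilon}\Big\}\Big).
$$

### D. Interpretation of the bound

In Theorem 1, degree and distance play different roles. The endpoint degrees set the size $\varepsilon$ of the perturbation. The distance sets the width of the part of the spectrum on which the filter must withstand it. The global stability constant of [1] is thus replaced by the largest stability constant on one window.

A window of length $O(\varepsilon)$ contributes only $O(\omega_g(\varepsilon))$. Once $R\ge d$, all windows are this short. Any number of separated edits is then no worse than the worst single edit, up to a constant.

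## VI. Tightness of the bounds

### A. How tight is the bound for a given filter?

We first show that one edge accounts for the term $\omega_g$. Since $g$ may be rough, this requires placing two eigenvalues of unweighted graphs with arbitrary precision.

**Lemma 4.** The supremum of $\|g(L)-g(L_p)\|$ over additions of one edge between nodes of degree at least $d$ is at least $c\,\omega_g(1/d)$.

Next we need a graph in which distant nodes carry a fixed share of an eigenvector at every frequency in a window.

**Lemma 5.** There are a universal integer $M$ and a universal $\beta>0$ with the following property. Let $R\le d$, and let $I$ be an $MR$-window. For any $\lambda_1,\dots,\lambda_m$ in a certain dense subset of $I$, some graph has:

1. a number $n$ of distinguished nodes, called *ports*, of common degree $d_*\in[d,Cd]$ and at mutual distances at least $2R$;
2. complex unit eigenvectors $\psi_j$ with eigenvalues $\lambda_j$ and $|\psi_j(u)|\ge\beta/\sqrt n$ at every port $u$.

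Finally, matchings can imitate an arbitrary matrix.

**Lemma 6.** Let $\mathcal Z=\{(\pm1\pm\mathrm i)/\sqrt2\}^m$. For every complex $m\times m$ matrix $Y$ with $\|Y\|\le1$ there is a random permutation $\pi$ of $\mathcal Z$ such that

$$
\mathbb E\Big[4^{-m}\sum_{z\in\mathcal Z}\bar z_j\,\pi(z)_k\Big]=\tfrac12Y_{jk}\qquad\text{for all }j,k.
$$

Together these give the converse of Theorem 1.

**Theorem 3.** For every filter $g$ and all integers $d\ge2$ and $R\ge1$,

$$
S_g(d,R)\asymp W_g(1/d,R).
$$

Edge additions suffice for the lower bound.

*Proof.* The upper bound is Theorem 1 with subadditivity. If $R>d$, then $W_g(1/d,R)\le C\omega_g(1/d)$, and Lemma 4 gives the lower bound. So assume $R\le d$, and take $h$ from Proposition 1 with $\varepsilon=1/d$.

Fix an $MR$-window $I$, points $\lambda_1,\dots,\lambda_m$ as in Lemma 5, and a matrix $X$ with $\|X\|\le1$. Let $\mathcal G$ consist of a left and a right copy of the graph of Lemma 5 for each $z\in\mathcal Z$. Let $\Psi_j$ equal $2^{-m}z_j\psi_j$ on the left copy $z$ and zero on all right copies. Define $\Psi_j'$ in the same way on the right copies. Each family is orthonormal and consists of eigenvectors of $L$.

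For each port $u$ put

$$
Y^u_{jk}=\frac{\beta^2X_{jk}}{n\,\overline{\psi_j(u)}\,\psi_k(u)}.
$$

This is $X$ multiplied on both sides by diagonal contractions, so $\|Y^u\|\le1$. Draw $\pi_u$ from Lemma 6, and join port $u$ of the left copy $z$ to port $u$ of the right copy $\pi_u(z)$.

The new edges are disjoint. A shortest path between distinct new edges is a path in $\mathcal G$ between two ports, so the perturbation is $(d,R)$-separated. The left–right block of $E$ equals $-1/(d_*+1)$ on the new edges and is zero elsewhere. Hence

$$
\mathbb E\big[\Psi_j^*\,\partial h(L)[E]\,\Psi_k'\big]=-\frac{\beta^2}{2(d_*+1)}\,h^{[1]}(\lambda_j,\lambda_k)X_{jk}.
$$

For some outcome, $\|\partial h(L)[E]\|$ is at least the norm of this expected matrix. Take the supremum over $X$, the $\lambda_j$ and $I$, using the continuity of $h^{[1]}$. By (2),

$$
S_g(d,R)\ge \frac cd\|h\|_{(MR)}-C\omega_g(1/d).
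$$

Let $x_0$ be a point of an $R$-window. On that window, $|h-h(x_0)|\le CM^2\|h\|_{(MR)}w_{MR}$. Lemma 2, with $MR$ in place of $R$, therefore gives $\|h\|_{(R)}\le C\|h\|_{(MR)}$. By Lemma 4, $\omega_g(1/d)\le CS_g(d,R)$. The claim now follows from (3). ∎

### B. How tight is the counting bound?

Theorem 2 is optimal for every prescribed growth of $n_R$. Since $n_1\le1$ always holds, the normalisation $\nu(1)=2$ below is no restriction.

**Theorem 4.** Let $d\ge2$, and let $\nu:\{1,2,\dots\}\to[2,\infty)$ satisfy $\nu(1)=2$. Put

$$
\tau=\inf_{R\ge1}\{\log\nu(R)+\log_+(d/R)\}.
$$

There exist a 1-Lipschitz filter, a graph with all degrees in $[d,6d]$, and a set of disjoint added edges with $n_R\le\nu(R)$ for every $R$, such that

$$
\|g(L)-g(L_p)\|\ge c\,\frac{1+\tau}{d}.
$$

Taking $\nu=2$ up to radius $2R$ and $\nu=2d$ beyond it gives the last row of Table I.

### C. When does distance help?

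Theorem 3, (3) and the last part of Lemma 3 give a general limit on the benefit of separation.

**Corollary 1.** For every filter, $S_g(d,1)\le C\log(2R)\,S_g(d,R)$.

Theorem 4 shows that this factor is attained, up to a constant, when $R=d$. At the other extreme, separation does not change the order of the worst case for the low-pass and monomial filters in Table I. For the Lipschitz class, a separation of $d^{0.99}$ still leaves the worst case at order $(\log d)/d$, whereas a separation of $d$ reduces it to order $1/d$.

## VII. Discussion

We have determined how endpoint degrees and distances between edits jointly govern the worst-case stability of every continuous spectral filter. Separating the edits in the graph amounts to restricting the filter to narrow windows of the spectrum.

The results concern worst cases, and we have not optimised the constants. The extremal graphs are large and are disconnected before the edits. Those of Theorem 3 contain many nodes of degree two, although those of Theorem 4 are nearly regular. For a fixed filter, information about untouched nodes may permit better bounds. Finding the analogue of (1) for regular graphs, and for multilayer networks, remains open.

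## Appendix A. Proofs of the upper bounds

We use four published facts. The matrices in them are Hermitian.

- **(F1)** [11], [13]. If $f$ is bounded on $\mathbb R$ and its Fourier transform is supported in $[-a,a]$, then $\|\frac{d^2}{dt^2}f(A+tX)\|\le Ca^2\|f\|_\infty\|X\|^2$.
- **(F2)** (Timan and Trigub; see [16]). For $h\in C^1[0,2]$ and $R\ge1$, some polynomial $p_R$ of degree at most $R$ satisfies $|h-p_R|\le C\|h'\|_\infty w_R$ and $|p_R'|\le C\|h'\|_\infty$ on $[0,2]$.
- **(F3)** [11], [12]. If $g$ is 1-Lipschitz, then $\Omega_{g,I}(\varepsilon)\le C\varepsilon(1+\log_+(|I|/\varepsilon))$. For $g(x)=|x|$ and $I=[-a,a]$, one has $\Omega_{g,I}(\varepsilon)\asymp\varepsilon\log(2+\log(a/\varepsilon))$ when $\varepsilon\le a$.
- **(F4)** [14], [15]. For 1-Lipschitz $f$ and $2\le t<\infty$, the Schatten norms satisfy $\|f(A)-f(B)\|_{S_t}\le Ct\|A-B\|_{S_t}$.

**Proof of Proposition 1.** Fix a real Schwartz function $\kappa$ with integral one whose Fourier transform is supported in $[-1,1]$. Put $g_t(x)=\int g(x-ty)\kappa(y)\,dy$. Since $\omega_g(at)\le(1+a)\omega_g(t)$, we have

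$$
\|g-g_t\|_\infty+t\|g_t'\|_\infty\le C\omega_g(t).
$$

Take $h=g_\varepsilon$. The function $g_{2^j\varepsilon}-g_{2^{j+1}\varepsilon}$ is bounded by $C2^j\omega_g(\varepsilon)$. By (F1), its second derivative along $A+tX$ has norm at most $C2^{-j}\omega_g(\varepsilon)$. The second derivative for $g_{2^j\varepsilon}$ itself tends to zero as $j\to\infty$. Summing over $j\ge0$ and applying Taylor's formula proves (2).

Integrating $\partial h$ along a segment gives $\Omega_{g,I}(\varepsilon)\le C\omega_g(\varepsilon)+\varepsilon\|h\|_I$.

Conversely, let $A$ have spectrum in $I$, and let $X$ be Hermitian with $\|X\|\le\varepsilon/2$. Obtain $B$ from $A+X$ by moving each eigenvalue to the nearest point of $I$. Then $\|B-A\|\le\varepsilon$ and $\|g(B)-g(A+X)\|\le\omega_g(\varepsilon)$. By (2),

$$
\|\partial h(A)[X]\|\le\Omega_{g,I}(\varepsilon)+C\omega_g(\varepsilon).
$$

Splitting a general $X$ into Hermitian and skew-Hermitian parts completes (3). ∎

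**Proof of Lemma 1.** Let $N=\mathrm{Id}-L$. Let $F_{uv}=\pm(d_ud_v)^{-1/2}$ on added and deleted edges respectively, and $F_{uv}=0$ elsewhere. Put $T=\operatorname{diag}(\sqrt{d_u/d_u'})=\mathrm{Id}+H$, where $d_u'$ is the degree in $\mathcal G_p$. Then $\mathrm{Id}-L_p=T(N+F)T$, so

$$
-E=TFT+HNH+HN+NH. \tag{4}
$$

Since $s_u\le1/2$, we have $T_{uu}^2\le2$ and $|H_{uu}|\le s_u$. Each of the matrices $X=\frac12TFT$, $HNH$ and $H$ therefore satisfies

$$
|X_{uv}|\le\sqrt{s_us_v}\,Z_{uv} \tag{5}
$$

for an entrywise nonnegative $Z$ with $\|Z\|\le1$. The respective choices of $Z$ are the normalised adjacency matrix of the graph of edited edges, $N$, and the identity.

Let $\Lambda=\max_{[0,2]}|p'|$. The matrix $\partial p(L)[e_ue_v^T]$ has Frobenius norm at most $\Lambda$. It is a combination of the matrices $L^je_u(L^ke_v)^T$ with $j+k<R$, so it is supported on $B_R(u)\times B_R(v)$.

For unit vectors $x,y$, let $a_u$ and $b_v$ be the norms of their restrictions to $B_R(u)$ and $B_R(v)$. Then

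$$
|x^*\partial p(L)[X]y|\le\Lambda\sum_{u,v}\sqrt{s_u}\,a_uZ_{uv}\sqrt{s_v}\,b_v
\le\Lambda\Big(\sum_us_ua_u^2\Big)^{1/2}\Big(\sum_vs_vb_v^2\Big)^{1/2}\le\Lambda\rho_R .
$$

Finally, $\partial p(L)[HN]=\partial p(L)[H]N$, and similarly for $NH$. Summing the terms of (4) gives the factor 5. The bound on $\|E\|$ is the case $p(\lambda)=\lambda$, $R=1$. ∎

**Proof of Lemma 2.** Cut $[0,\pi]$ into $2R$ equal parts. Their images partition $[0,2]$ into intervals $I_j$, with centres $c_j$ and spectral projections $P_j$.

Two adjacent intervals lie in one $R$-window. The blocks $P_j\,\partial f(A)[X]\,P_k$ with $|j-k|\le1$ thus form three block diagonals, each of norm at most $M\|X\|$.

The lengths $|I_j|$ form a positive concave sequence. Consequently,

$$
|y-c_j|\ge\tfrac12|j-k|\,|I_j|\qquad(y\in I_k,\ k\ne j).
$$

On the remaining blocks write $f^{[1]}(x,y)=f(x)/(x-y)+f(y)/(y-x)$. By taking adjoints, it suffices to treat the first term. With $P_j'=\sum_{|k-j|\ge2}P_k$, this term contributes

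$$
Y=-\sum_j\sum_{r\ge0}P_jf(A)(A-c_j)^r\,X\,(A-c_j)^{-r-1}P_j',
$$

where the inverses are taken on the range of $P_j'$. We have $\|P_jf(A)\|\le CM|I_j|$, and the series is dominated by a geometric series of ratio $1/2$. Hence, for every vector $v$,

$$
\|P_jYv\|^2\le CM^2\|X\|^2\sum_{|k-j|\ge2}\frac{\|P_kv\|^2}{|j-k|^2}.
$$

Summing over $j$ finishes the proof. ∎

**Proof of Lemma 3.** We first show that every polynomial $p$ of degree at most $R$ satisfies

$$
\|p\|_{(R)}\le C\Lambda,\qquad\Lambda=\max_{[0,2]}|p'|. \tag{6}
$$

By Bernstein's growth inequality, $|p'|\le e^{Ra}\Lambda$ inside the ellipse $\{1-\cos(t+\mathrm ia):t\in\mathbb R\}$. Also,

$$
|\cos(t+\mathrm ia)-\cos\theta|=2\Big|\sin\frac{t+\theta+\mathrm ia}2\,\sin\frac{t-\theta+\mathrm ia}2\Big|\ge\frac a2\max(a,\sin\theta).
$$

Indeed, both sines have modulus at least $a/2$, and one of them has modulus at least $\frac12\sin\theta$.

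Let $I$ be an $R$-window with centre $x_0$. For $a=C/R$, the ellipse encloses the disc of radius $|I|$ about $x_0$. Thus $p'(x)=\sum_kb_k(x-x_0)^k$ with $|b_k|\le C\Lambda|I|^{-k}$. Since $\|(x-x_0)^{k+1}\|_I\le(k+1)(|I|/2)^k$, we obtain (6).

Now take $p=p_R$ from (F2), and apply Lemma 2 to $h-p$. This proves the first assertion.

For the second, we may round $R$ up to a power of two. By (F2), (6) and Lemma 2, we have $\|p_{2^{j+1}}-p_{2^j}\|_{[0,2]}\le C\max_{[0,2]}|h'|$. Sum these differences from the affine polynomial $p_1$ up to $p_R$, and add the bound for $h-p_R$. ∎

**Proof of Theorem 2.** We may assume $\varepsilon\le1/2$. Fix $R$, and put $n=n_R$ and $r=\lceil R/(2n)\rceil$. Take $h$ from Proposition 1, and take $p$ of degree at most $r$ from Lemma 3. Then $|p'|\le C$ on $[0,2]$. By (3) and (F3),

$$
\|h-p\|_{[0,2]}\le C\Big(1+\log_+\frac1{r\varepsilon}\Big)\le C\Big(1+\log n+\log_+\frac1{R\varepsilon}\Big).
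$$

In view of (2), it remains to show that $\|\partial p(L)[E]\|\le C\varepsilon(1+\log n)$. This is immediate if $r=1$.

Otherwise, link two touched nodes when their distance is at most $2(r-1)$. Each resulting cluster has at most $n$ nodes. A larger cluster would contain $n+1$ nodes within distance $2(r-1)n<R$ of one node.

Let $X$ be one of the three matrices in (5). It is a direct sum of Hermitian blocks $X_a$, one for each cluster, each of rank at most $n$ and norm at most $\varepsilon$. The matrices $\partial p(L)[X_a]$ are supported on disjoint sets of nodes. Extend $p$ affinely outside $[0,2]$, and differentiate (F4) with $t=2+\log n$. This gives

$$
\|\partial p(L)[X]\|=\max_a\|\partial p(L)[X_a]\|\le Ct\,n^{1/t}\varepsilon\le C\varepsilon(1+\log n).
$$

Conclude with (4). ∎

## Appendix B. Proofs of the lower bounds

### A. Rooted graphs with a prescribed response

A *wave* of angle $\theta\in(0,\pi)$ on a rooted graph is a real function $x$ that equals 1 at the root and satisfies

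$$
\sum_{v\sim u}(x_v-x_u\cos\theta)=0 \tag{7}
$$

at every other node $u$. Its *response* and *mass* are

$$
Q=\frac1{\sin\theta}\sum_{v\sim\text{root}}(x_v-\cos\theta),\qquad \mathfrak m=\sum_vd_vx_v^2 .
$$

Both quantities add when graphs are glued at their roots. If a function satisfies (7) at all nodes, then $(\sqrt{d_v}\,x_v)_v$ is an eigenvector of $L$ with eigenvalue $1-\cos\theta$.

A cycle of length $q\ge3$ carries the wave $x_t=\cos((t-q/2)\theta)/\cos(q\theta/2)$, whose response is $2\tan(q\theta/2)$. A *flower* is a collection of cycles glued at the root. Its volume is the sum of its degrees.

**Lemma 7.** Let $\theta_0\in(0,\pi)$, $\sigma=\sin\theta_0$, $y\in\mathbb R$ and $d\ge0$. Put $V=d+(1+|y|)/\sigma$.

(a) Some flower has root degree at least $d$, volume at most $CV$, and $|Q(\theta_0)-y|\le8$. For $|\theta-\theta_0|\le c\sigma$, its wave satisfies $|x|\le C$, $|\partial x/\partial\theta|\le C/\sigma$ and $|Q'(\theta)|\le CV$.

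(b) For every $\eta>0$, some rooted graph with root degree at least $d$ has a wave of angle $\theta_0$ with $|Q-y|\le\eta$ and mass at most $CV$.

*Proof.* (a) If $\theta_0\le2\pi/3$, the angles $q\theta_0/2$ move modulo $\pi$ in steps of size between $\sigma/2$ and $\pi/3$. Otherwise the same holds along even $q$. Hence there are lengths $3\le q_\pm\le C/\sigma$ with $\pm q_\pm\theta_0/2\in[\pi/12,5\pi/12]$ modulo $\pi$. The two responses have opposite signs and moduli in $[1/2,8]$.

Start with $d$ cycles, of length 4 if $\sigma\le1/4$ and of length $q_+$ otherwise. They have volume $O(d)$ and response $O(d\sigma)$. Adding $O(d\sigma+|y|)$ cycles of length $q_+$ or $q_-$ brings the response within 8 of $y$. Every cycle used has length $O(1/\sigma)$ and satisfies $|\cos(q\theta_0/2)|\ge c$. The remaining bounds follow from the explicit wave.

(b) By (a), it suffices to treat $d=0$ and $|y|\le8$. Multiples of $\theta_0$ move modulo $\pi$ in steps of size between $\sigma$ and $\pi/2$. We can therefore choose $1\le r\le C/\sigma$ such that $\kappa=\cot r\theta_0$ has $|\kappa|\le1$.

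Given a wave with response $Q$, where $|Q|\ge2$, attach a path of $r$ edges to the root and make its far end the new root. The wave continues along the path as $\cos t\theta_0-Q\sin t\theta_0$. After normalisation at the new root, its response is

$$
\Phi(Q)=-\kappa+\frac{1+\kappa^2}{\kappa-Q},
$$

and its mass is at most $Cr+\Phi'(Q)\,\mathfrak m$.

As $Q$ ranges over $\mathcal K=[\kappa-400,\kappa-200]$, the value $6400\,\Phi(Q)$ covers a bounded interval of length at least 16. Within distance 8 of $\mathcal K$ we have $0<6400\,\Phi'\le1/2$.

Suppose that every target in $[-8,8]$ can be met with error at most $\eta\le8$ and mass at most $\mathfrak m_0$. Given $|y|\le8$, use (a) to find a flower with response $y-6400\,\Phi(Q_*)$ for some $Q_*\in\mathcal K$. By (a) and the hypothesis, $Q_*$ can be met with error at most $\eta$ and mass at most $\mathfrak m_0+C/\sigma$. Attach 6400 copies of that graph to the flower by paths as above. This meets $y$ with error at most $\eta/2$ and mass at most $\mathfrak m_0/2+C/\sigma$.

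Start from a single node, for which $\eta=8$ and $\mathfrak m_0=0$, and iterate. The error tends to zero while the mass stays $O(1/\sigma)$. ∎

### B. Proof of Lemma 4

Let $S$ be the supremum in question.

*Placing an eigenvalue.* Let $d_*\ge d$. Suppose a flower $\Gamma$ has root degree at least $d_*$ and volume $O(d_*)$. Suppose also that it has a bounded wave $x$ of angle $\theta$ with $\sin^2\theta\ge c/d_*$, and that $z=\cos\theta-Q\sin\theta$ satisfies $1/2\le|z|\le C$.

Lemma 7(b) supplies a second rooted graph with root degree at least $d_*$, mass $O(d_*)$, and response arbitrarily close to $(\cos\theta-1/z)/\sin\theta$. Join the two roots by an edge, and extend $x$ by $z$ times the second wave. Then (7) holds everywhere except at the second root, where the error is arbitrarily small.

We obtain a unit vector $\psi$ for which $\|(L-\lambda)\psi\|$ is arbitrarily small, where $\lambda=1-\cos\theta$. By uniform continuity, so is $\|(g(L)-g(\lambda))\psi\|$.

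*Comparing two values.* Suppose the same flower serves two angles, with waves satisfying $\sum_vd_vx_vx_v'\ge cd_*$. Let $\mathcal G$ be the disjoint union of $\Gamma$ and both auxiliary graphs. Adding one edge or the other gives Laplacians $L_1,L_2$ and vectors $\psi,\psi'$ with $\psi^T\psi'\ge c$. Testing $g(L_1)-g(L_2)$ on these vectors and letting the errors tend to zero gives

$$
c\,|g(\lambda)-g(\lambda')|\le2S. \tag{8}
$$

*Near the ends of the spectrum.* Let $0<\lambda\le1/(100d)$, and let $\Gamma$ consist of $d_*=\lfloor1/(100\lambda)\rfloor$ four-cycles. Then $0\le Q\sin\theta\le12d_*\lambda\le0.12$ and $1\le x\le2$, so the hypotheses above hold.

For the second vector, use the exact eigenvector of $\mathcal G$ given by $x'=1$ on $\Gamma$, with no edge added. This gives (8) for the pair $0,\lambda$. Since $\Gamma$ is bipartite, alternating the signs of $x$ and $x'$ gives (8) for the pair $2,2-\lambda$.

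*In the interior.* Let $1/(100d)\le\lambda\le2-1/(100d)$, so that $\sigma^2=\sin^2\theta\ge1/(100d)$. Take the flower of Lemma 7(a) with $y=-12/\sigma$. It has volume $O(d)$, and $Q\sin\theta\in[-20,-4]$.

If $|\lambda'-\lambda|\le c_1/d$ with $c_1$ small, then $|\theta'-\theta|\le Cc_1/(d\sigma)$. Both the wave and $Q\sin\theta$ then change by $O(c_1)$. For a small universal $c_1$, we have $z\in[2,22]$ at both angles and $\sum_vd_vx_vx_v'\ge d/2$. Thus (8) holds.

Any two points of $[0,2]$ at distance at most $1/d$ are connected by a bounded number of these comparisons. Hence $\omega_g(1/d)\le CS$. ∎

### C. Proof of Lemma 5

Arrange $n$ copies of a flower in a circle, and join consecutive roots by $k$ internally disjoint paths of $\ell$ edges. The roots are the ports.

On copy $a$, take $e^{\mathrm ia\phi}$ times the wave. On each path from copy $a$ to copy $a+1$, take

$$
x_t=e^{\mathrm ia\phi}\,\frac{\sin(\ell-t)\theta+e^{\mathrm i\phi}\sin t\theta}{\sin\ell\theta},\qquad0\le t\le\ell. \tag{9}
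$$

Equation (7) holds at the roots exactly when

$$
\cos\phi=\cos\ell\theta-\frac{Q(\theta)}{2k}\sin\ell\theta. \tag{10}
$$

Let $\mathcal J$ be the interval of angles corresponding to $I$. We choose the parameters so that $\ell\ge2R$, the volume of one period is $O(d)$, and, throughout the interior of $\mathcal J$, the right side of (10) lies in $[-1,1]$ and $|x|\le C$.

Suppose $\mathcal J\subset[0,1/(8R)]$. Take $d$ four-cycles, $\ell=2R$ and $k=\lceil d/R\rceil$. Then $0\le Q/(2k)\le3/8$ and $\ell\theta\le1/4$, and the values (9) have modulus at most 2. All the requirements hold. Replacing $\theta$ by $\pi-\theta$ handles $\mathcal J\subset[\pi-1/(8R),\pi]$.

In the remaining case, $\mathcal J$ contains a point $\theta_0$ with $\sin\theta_0\ge1/(16R)$. As in Lemma 7(b), choose $\ell\in[2R,CR]$ with $|\cos\ell\theta_0|\le1/\sqrt2$. Take the flower of Lemma 7(a) with $y=0$, and put $k=100\lceil d/R\rceil$. On $\mathcal J$ we have $|Q|\le8+Cd/(MR)$. For a large universal $M$, it follows that $|Q|/(2k)\le0.1$ and $|\cos\ell\theta|\le0.8$. Again all the requirements hold.

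For fixed $\phi$, the solutions of (10) give eigenvalues of one finite matrix, which describes a single period. The right side of (10) is therefore not constant on any interval. By continuity, the angles for which $\phi\in2\pi\mathbb Q$ are dense.

Given finitely many such angles, let $n\ge3$ be a common denominator of the numbers $\phi/(2\pi)$. The functions above are then well defined on the circle. They have modulus one at each port and total mass $O(nd)$. The ports have degree between $d$ and $Cd$, so normalisation gives $|\psi_j(u)|^2\ge c/n$. ∎

### D. Proof of Lemma 6

The real matrix

$$
\widetilde Y=\begin{pmatrix}\operatorname{Re}Y&\operatorname{Im}Y\\-\operatorname{Im}Y&\operatorname{Re}Y\end{pmatrix}
$$

has norm at most one. Put $Z_{jk}=\sin(\pi\widetilde Y_{jk}/4)$. The operator norm is submultiplicative for entrywise products, so the sine series gives $\|Z\|\le\sinh(\pi/4)<1$.

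There are therefore jointly Gaussian standard vectors $\zeta,\zeta'\in\mathbb R^{2m}$ with cross-covariance $Z$. They satisfy

$$
\mathbb E[\operatorname{sign}\zeta_j\,\operatorname{sign}\zeta_k']=\tfrac2\pi\arcsin Z_{jk}=\tfrac12\widetilde Y_{jk}.
$$

Set $z_j=(\operatorname{sign}\zeta_j+\mathrm i\operatorname{sign}\zeta_{m+j})/\sqrt2$, and define $z'$ likewise. Both are uniform on $\mathcal Z$, and $\mathbb E[\bar z_jz_k']=Y_{jk}/2$. By Birkhoff's theorem, their joint law is a mixture of the laws of $(z,\pi(z))$ over permutations $\pi$. ∎

### E. Proof of Theorem 4

Adding one edge between two cliques on $d+1$ nodes changes the filter $g(\lambda)=\lambda$ by at least $1/(d+1)$. We may therefore assume that $\tau$ is large. Since $\tau\le\log(2d)$, the degree $d$ is then large as well.

Let $q$ be a large universal integer. Let $J$ be the largest multiple of 100 for which $n=q^{J+2}$ satisfies $4n^8\le e^\tau$. Then $J\ge c\tau$ and $n^8\le d$. Choose a multiple $\ell$ of 4 in $[d/(2n^2),d/n^2]$, and let $d_*$ be the least multiple of $\ell$ with $d_*\ge d$. Note that $d_*/\ell^2\le8d^{-1/2}$.

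*Step 1: the graph.* Arrange $n\ell$ layers of $\ell d_*^2$ nodes in a circle, and join consecutive layers by $d_*$-regular bipartite graphs. To every $\ell$-th layer attach a complete $d_*$-ary tree of depth two. Each leaf is joined to $d_*$ nodes of the layer, so that each node of the layer receives $d_*/\ell$ such edges. All degrees lie in $[d,6d]$.

Let $\mathcal G$ consist of two copies of this graph. For a set $\mathcal S\subset\mathbb Z_n$ chosen below, add an edge between the two copies of the $a$-th root for each $a\in\mathcal S$.

If $R\le\ell/2$, then $n_R\le2$. Otherwise $R\ge d/(4n^2)$, so $\nu(R)\ge e^\tau/(4n^2)\ge2n\ge n_R$. Thus the growth condition holds for every choice of $\mathcal S$.

*Step 2: a band of eigenvectors.* Put $\theta=\pi/2+z/\ell$ and $\mu=\cos\theta$. Consider functions that are constant on layers and on levels of the trees. If a root has value 1, equation (7) forces the values on its children, its leaves and the attached layer to be

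$$
\mu,\qquad x_2=\frac{(d_*+1)\mu^2-1}{d_*},\qquad x_3=\frac{\mu\big((d_*+1)x_2-1\big)}{d_*}.
$$

Continue along the layers by $x_3$ times (9). Equation (10) then applies, with $k=\ell d_*^3$ and $Q=d_*^3(x_2/x_3-\mu)/\sin\theta$.

As $d\to\infty$, we have $d_*x_2\to-1$ and $\ell d_*x_3\to2z$. The right side of (10) therefore converges to

$$
\cos z+\frac{\sin z}{4z},
$$

uniformly on the complex disc $|z-\pi/2|\le1$. At $z=\pi/2$, this limit has value $1/(2\pi)$ and derivative $-1-\pi^{-2}$.

For large $d$, equation (10) thus defines an analytic function $z(\phi)$ on a fixed disc about $\phi_*=\arccos(1/(2\pi))$. It is real for real $\phi$, and $|z'|\asymp1$. On a fixed real interval $\mathcal J$ about $\phi_*$, the eigenvalue $\lambda(\phi)=1+\sin(z(\phi)/\ell)$ satisfies

$$
|\lambda'|\asymp1/\ell,\qquad\|\lambda\|_{\mathcal J}\le C/\ell. \tag{11}
$$

The second bound follows from the power series argument used for (6).

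Since $\mu=O(1/\ell)$, $x_2=O(1/d_*)$ and $x_3=O(1/(\ell d_*))$, one period has mass $O(d_*)$. For each $\phi\in\mathcal J\cap(2\pi/n)\mathbb Z$, we obtain a unit eigenvector whose value at the $a$-th root is $\beta(\phi)n^{-1/2}e^{\mathrm ia\phi}$, with $\beta(\phi)\ge c$.

*Step 3: the filter.* Let $\phi_0\in(2\pi/n)\mathbb Z$ be nearest to $\phi_*$, and let $\gamma_j=(-1)^{\lceil j/100\rceil}$. For $\xi\in\{0,1\}^J$ define

$$
\phi_\xi=\phi_0+\frac{2\pi}n\sum_{j=1}^J\xi_jq^j,\qquad f(\phi_\xi)=\frac{2\pi}n\sum_{j=1}^J\gamma_j\xi_jq^j .
$$

For large $q$, all the $\phi_\xi$ lie in $\mathcal J$. Let $\mathsf F$ be the matrix of divided differences of $f$ at these points, with zero diagonal.

Suppose that $j$ is the last index at which $\xi$ and $\xi'$ differ, with $\xi_j=1$. Then

$$
\mathsf F_{\xi\xi'}=\gamma_j\frac{1+u_\xi-u_{\xi'}}{1+v_\xi-v_{\xi'}},\qquad
u_\xi=\sum_{i<j}\gamma_i\gamma_j\xi_iq^{i-j},\quad v_\xi=\sum_{i<j}\xi_iq^{i-j}. \tag{12}
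$$

Here $|u_\xi|,|v_\xi|\le2/q$, so $f$ is 2-Lipschitz. By (11), there is a 1-Lipschitz filter with $g(\lambda(\phi_\xi))=c_0f(\phi_\xi)/\ell$, for a universal $c_0>0$. Take $h$ from Proposition 1 with $\varepsilon=1/d$.

Write $\odot$ for the entrywise product, and put

$$
X_{\xi\xi'}=\frac1n\sum_{a\in\mathcal S}e^{\mathrm ia(\phi_{\xi'}-\phi_\xi)}.
$$

This is a compression of a projection, so $\|X\|\le1$. Test $\partial h(L)[E]$ between the eigenvectors of Step 2 on the two copies. Using (11) and the chain rule for divided differences, we get

$$
\|\partial h(L)[E]\|\ge\frac cd\,\big\|\big(h^{[1]}(\lambda(\phi_\xi),\lambda(\phi_{\xi'}))\big)\odot X\big\|\ge\frac cd\,\big\|\ell\,(h\circ\lambda)^{[1]}\odot X\big\|.
$$

Since $\|h-g\|_\infty\le C/d$, the off-diagonal entries of $\ell(h\circ\lambda)^{[1]}$ differ from those of $c_0\mathsf F$ by $O(\ell n/d)=O(1/n)$. These errors have Frobenius norm $O(2^J/n)=O(1)$. The diagonal entries are $O(1)$. By (2),

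$$
d\,\|g(L)-g(L_p)\|\ge c\,\|\mathsf F\odot X\|-C. \tag{13}
$$

Let $\Sigma$ have zero diagonal, and entry $\gamma_j$ where $j$ is the last differing index. Consider the pairs with a given last differing index $j$ and a given value of $\xi_j$. They form blocks with disjoint rows and disjoint columns, so restricting a matrix to them does not increase its norm.

Entrywise multiplication by $u_\xi-u_{\xi'}$ or by $v_\xi-v_{\xi'}$ is a commutator with a diagonal matrix, and so has norm at most $4/q$. Expanding (12) as a geometric series and summing over $j$ gives

$$
\|(\mathsf F-\Sigma)\odot X\|\le CJ/q. \tag{14}
$$

*Step 4: the edits.* Put

$$
\Pi_j(t)=\prod_{i=1}^j(1+\cos q^it),\qquad \Theta=\sum_{j=1}^J\gamma_j(\Pi_j-\Pi_{j-1}).
$$

Summing $2^{-J}e^{\mathrm ia(\phi_{\xi'}-\phi_\xi)}$ over the pairs that agree beyond index $j$ gives $\Pi_j(2\pi a/n)$. Hence

$$
\|\Sigma\odot X\|\ge2^{-J}\sum_{\xi,\xi'}\Sigma_{\xi\xi'}X_{\xi\xi'}=\frac1n\sum_{a\in\mathcal S}\Theta(2\pi a/n).
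$$

Let $\mathbb E$ denote the average over $t=2\pi a/n$. Shifting $t$ by a multiple of $2\pi/q^{i+1}$ fixes every factor after the $i$-th, so the factors can be averaged one at a time, in increasing order of $i$. Over $q$ equally spaced points, $1+\cos$ has average 1. For large $q$, the function $\sqrt{1+\cos}$ has average at most $0.95$, since its mean over the circle is $2\sqrt2/\pi$. Therefore

$$
\mathbb E\,\Pi_j=1,\qquad\mathbb E\min(\Pi_i,\Pi_j)\le\mathbb E\sqrt{\Pi_i\Pi_j}\le0.95^{|i-j|}.
$$

By telescoping, $\Theta=\sum_{i=0}^{J/100}b_i\Pi_{100i}$ with $1\le|b_i|\le2$. Comparing the largest term with the others gives, pointwise,

$$
|\Theta|\ge\sum_i\Pi_{100i}-4\sum_{i<j}\min(\Pi_{100i},\Pi_{100j}).
$$

Since $0.95^{100}<0.01$, it follows that $\mathbb E|\Theta|\ge J/200$. Also $\mathbb E\,\Theta=0$. The choice $\mathcal S=\{a:\Theta(2\pi a/n)>0\}$ therefore gives $\|\Sigma\odot X\|\ge J/400$.

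Fix $q$ so large that (14) is at most $J/800$. Then (13) yields $d\,\|g(L)-g(L_p)\|\ge cJ-C$. For large $\tau$, this is at least a universal multiple of $1+\tau$. ∎
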